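# Statistical Learning with Matrices Is No Harder than with Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods learn a matrix under a constraint on its singular values. We ask whether this takes more examples than learning a vector under the same constraint on its coordinates, which is the statistical form of Warmuth's "free matrix lunch" question. We prove that for every unitarily invariant class of linear predictors, every unitarily invariant set of instances and every sample size, the worst-case Rademacher complexity and the minimax excess risk are within an absolute constant of those of the diagonal problem.

Our method applies the noncommutative Khintchine inequality, whose proof resembles the smoothness argument of Kakade, Shalev-Shwartz and Tewari, with a different Schatten exponent at each scale of the spectrum. It also gives a matrix Khintchine inequality that improves on the intrinsic dimension bounds. We show that no single strongly convex regularizer can certify the resulting rates.

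## 1 Introduction

A constraint on the singular values of a matrix is modeled on a constraint on the coordinates of a vector. The trace norm, for example, promotes low rank as the $\ell_1$ norm promotes sparsity. The matrix problem contains the vector problem as its diagonal case, but the learner must also find the singular vectors. Warmuth (2007) observed that in several online problems this extra task costs nothing, and asked when such a free lunch occurs.

The same question arises for generalization. Kakade, Shalev-Shwartz and Tewari (2009) obtained Rademacher bounds for Schatten norms of the same form as those for $\ell_p$ norms. They bound the complexity by the conjugate of a strongly convex regularizer. The conjugate is smooth, so only its second order term survives an average over random signs. To our knowledge, it has been open whether matrices and vectors have the same statistical complexity in *every* spectral geometry.

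We show that they do, up to an absolute constant. A better regularizer cannot prove this: for some classes, every choice of regularizer overestimates the complexity by an unbounded factor. We use instead the noncommutative Khintchine inequality. As in the argument of Kakade et al., its exponent can be the logarithm of the *shorter* side of the matrix. A large matrix can be cut into thin strips, each analyzed with its own exponent. A second, conditional use of the inequality then shows that different strips are almost orthogonal.

### 1.1 Our Contributions

- We prove that the worst-case Rademacher complexity of a unitarily invariant problem is at most an absolute constant times that of its diagonal restriction (Theorem 8). The same holds for minimax excess risk (Corollary 9). The comparison of complexities extends to classes of symmetric matrices, such as density matrices and projections (Theorem 12).

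- We give two sample-dependent bounds for the trace norm class. For arbitrary matrices $A_t$ and independent signs,
$$
\mathbb E\Big\|\sum_t\epsilon_tA_t\Big\|_{S(\infty)}\le C\max_i\sqrt{v_i(1+\ln i)},
\qquad
\mathbb E\Big\|\sum_t\epsilon_tA_t\Big\|_{S(\infty)}\le C\,\mathbb E\max_i\Big|\sum_t\epsilon_{t,i}\,\sigma_i(A_t)\Big| ,
$$
where $v_1\ge v_2\ge\cdots$ is the spectrum of the matrix variance (Theorems 3 and 5).

- We exhibit a problem of complexity $O(1/\sqrt n)$ for which the strong convexity bound is $\Omega(\sqrt{\ln\ln d/n})$ with every regularizer (Theorem 11).

Our constants are large and we have not optimized them. We do not address online regret.

### 1.2 Related work

We discuss comparisons between matrices and vectors first, and then bounds for random matrix sums.

**Matrices versus Vectors:** Koolen et al. (2011) showed that certain online algorithms learn eigenvectors at no extra regret. In the batch model, Kakade et al. (2009) combined the method of Kakade, Sridharan and Tewari (2008) with the smoothness of Schatten norms (Tomczak-Jaegermann, 1974; Ball et al., 1994). Abernethy et al. (2015) conjectured that strong convexity passes from vectors to matrices for general norms. By Theorem 11, a transfer of regularizers would not give our result. Garling and Tomczak-Jaegermann (1983) relate the type and cotype of a unitary ideal to those of its sequence space. Their results concern one norm and rates of power type, while we allow two unrelated norms and any sample size.

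**Random Matrix Sums:** The noncommutative Khintchine inequality is due to Lust-Piquard (1986). Its extensions to symmetric spaces (Le Merdy and Sukochev, 2008; Cadilhac, 2018) place assumptions on the space and have constants that depend on it. For the spectral norm, Hsu et al. (2012), Minsker (2017) and Tropp (2015) replace the dimension by an intrinsic dimension. Section 4 compares their bound with ours. The bounds of Bandeira et al. (2023) use a further parameter that measures noncommutativity, and are incomparable to ours.

Several of our devices come from earlier work. Latała et al. (2018) used blocks of doubly exponential size to obtain dimension-free bounds for matrices with independent entries. Almost orthogonality is in the spirit of the Cotlar–Stein lemma. Splitting a Rademacher sum into a bounded part and a subgaussian part follows Montgomery-Smith (1990) and Bednorz and Latała (2014). Treating large values through disjoint supports follows Johnson and Schechtman (1989).

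### 1.3 Organization

Section 2 develops the technique and proves the main theorem. We then apply it to excess risk (Section 3), trace norm regularization (Section 4) and symmetric matrices (Section 5). Appendix A states the standard facts we use, labeled (F1)–(F7). Appendix B contains the longer proofs.

## 2 Preliminaries and Techniques

### 2.1 Notation

Matrices are real, of size $d_1\times d_2$, and $d=\min\{d_1,d_2\}$. The vector $\sigma(A)\in\mathbb R^d$ lists the singular values in non-increasing order, and $\sigma_i(A)=0$ for $i>d$. We use the Schatten norms and the normalized Ky Fan norms,
$$
\|A\|_{S(p)}=\|\sigma(A)\|_p,\qquad \|A\|_{(k)}=\frac1k\sum_{i\le k}\sigma_i(A).
$$
For a vector $x$, let $x^*$ be the non-increasing rearrangement of $(|x_i|)$, and let $O(x)$ be the convex hull of the signed permutations of $x$. Variables $\epsilon$ are independent uniform signs, and variables $g,g'$ are independent standard Gaussians. The letter $C$ denotes absolute constants that may change between occurrences.

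For a class $\mathcal W$ and an instance set $\mathcal X$, the worst-case Rademacher complexity is
$$
\mathcal R_n(\mathcal W,\mathcal X)=\sup_{x_1,\dots,x_n\in\mathcal X}\ \frac1n\,\mathbb E\sup_{w\in\mathcal W}\sum_{t=1}^n\epsilon_t\langle w,x_t\rangle .
$$
A subset of $\mathbb R^d$ is *symmetric* if it is nonempty, compact and invariant under signed permutations. Its lift is $\mathcal X^\sigma=\{A:\sigma(A)\in\mathcal X\}$. Lifts are exactly the nonempty compact unitarily invariant sets of matrices.

For symmetric $\mathcal W$ we write $\|x\|=\sup_{w\in\mathcal W}\langle w,x\rangle$. This seminorm is invariant under signed permutations and monotone in each $|x_i|$. For every integer $j\ge1$,
$$
\big\|(x^*_{\lceil i/j\rceil})_{i\le d}\big\|\le j\,\|x\|, \tag{1}
$$
because the vector on the left is a sum of $j$ vectors, each a rearrangement of some of the coordinates of $x^*$.

The left and right *variances* of $A_1,\dots,A_n$ are $V_L=\sum_tA_tA_t^\top$ and $V_R=\sum_tA_t^\top A_t$. With eigenvalues in non-increasing order, put
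$$
v_i=\max\{\lambda_i(V_L),\lambda_i(V_R)\}\quad(i\le d),\qquad \ell_k(i)=1+\max\{0,\ln(i/k)\}.
$$

### 2.2 Smoothness and Random Sums

Kakade et al. (2009) isolate the following inequality. Let $f$ be $\beta$-strongly convex with respect to a norm with dual $|\cdot|_\star$, and let $f^\star(0)=0$. Then for all $W,G_1,\dots,G_n$,
$$
\sum_t\langle G_t,W\rangle-f(W)\le\sum_t\Big\langle\nabla f^\star\Big(\sum_{s<t}G_s\Big),G_t\Big\rangle+\frac1{2\beta}\sum_t|G_t|_\star^2. \tag{2}
$$
If $f\le f_{\max}$ on the class and $|\cdot|_\star\le X$ on the instances, it gives
$$
\mathcal R_n\le X\sqrt{2f_{\max}/(\beta n)}. \tag{3}
$$
For the trace norm they take $f^\star=\frac12\|\cdot\|_{S(p)}^2$ with $p=\ln d$.

We need a similar bound in which the second order terms are summed before a norm is taken. That bound is the noncommutative Khintchine inequality. We include the short proof, which follows Tropp (2018).

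**Lemma 1.** *For every even $p\ge2$,*
$$
\mathbb E\Big\|\sum_tg_tA_t\Big\|_{S(p)}^p\le\tfrac12(p-1)^{p/2}\big(\operatorname{Tr}V_L^{p/2}+\operatorname{Tr}V_R^{p/2}\big).
$$

*Proof.* Let $H_t=\begin{pmatrix}0&A_t\\A_t^\top&0\end{pmatrix}$, $H=\sum_tg_tH_t$ and $V=\sum_tH_t^2=V_L\oplus V_R$. Gaussian integration by parts gives
$$
\mathbb E\operatorname{Tr}H^p=\sum_t\sum_{j=0}^{p-2}\mathbb E\operatorname{Tr}(H_tH^jH_tH^{p-2-j})\le(p-1)\,\mathbb E\operatorname{Tr}(VH^{p-2}).
$$
The inequality is the smoothness estimate. It follows from the weighted AM–GM inequality in an eigenbasis of $H$. By Hölder's inequality, the right side is at most $(p-1)\|V\|_{S(p/2)}(\mathbb E\operatorname{Tr}H^p)^{1-2/p}$. Rearrange, and use $\operatorname{Tr}H^p=2\|\sum_tg_tA_t\|^p_{S(p)}$. ∎

For a random matrix $Y$, write $[Y]_p=(\mathbb E\|Y\|_{S(p)}^p)^{1/p}$.

**Corollary 2.** *If $V_L,V_R\preceq\nu^2I$, then for every fixed matrix $M$ and every even $p\ge 2$,*
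$$
\Big[M\sum_tg_tA_t\Big]_p\le\sqrt p\,\nu\,\|M\|_{S(p)} .
$$

*Proof.* Apply Lemma 1 to the matrices $MA_t$. Their left variance is at most $\nu^2MM^\top$. Let $e'_i$ be an eigenbasis of their right variance, and let $e_j$ be an eigenbasis of $M^\top M$, with eigenvalues $\mu_j$. The eigenvalues of the right variance are $\sum_jD_{ij}\mu_j$, where $D_{ij}=\sum_t(e_j^\top A_te'_i)^2$. The row and column sums of $D$ are at most $\nu^2$, so $\|D\mu\|_{p/2}\le\nu^2\|\mu\|_{p/2}$. ∎

If $M$ is a projection of rank $r$ and $p\approx\ln r$, the bound is of order $\nu\sqrt{\ln r}$, however long the other side of the matrix is.

### 2.3 One Exponent for Each Scale

**Theorem 3.** (Variance spectrum) *For every $k\le d$,*
$$
\mathbb E\Big\|\sum_t\epsilon_tA_t\Big\|_{(k)}\le C\max_{i\le d}\sqrt{v_i\,\ell_k(i)} .
$$

*Proof.* By (F5) it suffices to treat $Y=\sum_tg_tA_t$. We may assume that $d_1=d$, that $v_i\ell_k(i)\le1$ for all $i\le d$, and that $V_L,V_R$ are diagonal with non-increasing entries.

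*Strips.* Assign an index $i\le d$ to scale $a\ge0$ if $2^a\le\ell_k(i)<2^{a+1}$. Assign column indices beyond $d$ to the scale of $d$, which is the last scale. Let $P_a$ and $Q_a$ project onto the rows and the columns of scale $a$, and put $p_a=2^{a+1}$. Then
$$
Y=\sum_aP_aYQ_{\ge a}+\sum_aP_{>a}YQ_a ,
$$
and the last scale contributes nothing to the second sum.

Both the first sum and the transpose of the second have the form $U=\sum_aU_a$, where:

- $U_a=\Pi_aU_a$ for mutually orthogonal projections $\Pi_a$ of rank at most $ke^{p_a}$;
- $U_a=\sum_tg_tU_{a,t}$ has both variances at most $2^{-a}I$.

Since $\|U\|_{(k)}^2\le\|UU^\top\|_{(k)}$, it suffices to prove $\mathbb E\|UU^\top\|_{(k)}\le C$.

*Two strips.* Fix $b=a+j$ with $j\ge0$. We use the exponent $p=p_a$ of the thinner strip, so that $\|\Pi_a\|_{S(p)}\le ek^{1/p}$. Let $B(g,g')=U_a(g)U_b(g')^\top$. Apply Corollary 2 to $g'$ conditionally on $g$, and then to $g$:
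$$
[B(g,g')]_p\le\sqrt{p\,2^{-b}}\;[\Pi_aU_a]_p\le p\,2^{-(a+b)/2}\,ek^{1/p}.
$$
The vectors $\xi=(g+g')/\sqrt2$ and $\xi'=(g-g')/\sqrt2$ are independent standard Gaussians, and
$$
B(g,g)-B(g',g')=B(\xi,\xi')+B(\xi',\xi).
$$
By Jensen's inequality, $[B(g,g)-\mathbb EB(g,g)]_p\le2[B(g,g')]_p$. The mean $\mathbb EB(g,g)=\Pi_a\sum_tU_{a,t}U_{b,t}^\top$ has spectral norm at most $2^{-(a+b)/2}$, by Cauchy–Schwarz. Hence
$$
[U_aU_{a+j}^\top]_{p_a}\le(2p_a+1)\,2^{-a-j/2}\,ek^{1/p_a}\le5e\,2^{-j/2}k^{1/p_a}. \tag{4}
$$

*All strips.* Let $D_j=\sum_aU_aU_{a+j}^\top$. Its summands have orthogonal column spaces and orthogonal row spaces, so its nonzero singular values are those of the summands taken together. Put $\tau=10e\,2^{-j/2}$. For $s\ge0$ and $p\ge1$ we have $s\le\tau+\tau(s/\tau)^p$. Therefore (4) gives
$$
\mathbb E\|D_j\|_{(k)}\le\tau+\frac\tau k\sum_a\big[U_aU_{a+j}^\top/\tau\big]_{p_a}^{p_a}\le\tau\Big(1+\sum_a2^{-p_a}\Big)\le2\tau .
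$$
Finally, $UU^\top=D_0+\sum_{j\ge1}(D_j+D_j^\top)$, and these bounds are summable in $j$. ∎

**Corollary 4.** *If $\sum_t\sigma_i(A_t)^2\le\theta^2/\ell_k(i)$ for all $i$, then $\mathbb E\|\sum_t\epsilon_tA_t\|_{(k)}\le C\theta$.*

*Proof.* The triangle inequality for Ky Fan norms gives $iv_i\le\sum_{j\le i}\theta^2/\ell_k(j)$. For $j\le i$ we have $\ell_k(i)\le\ell_k(j)(1+\ln(i/j))$, and $\sum_{j\le i}(1+\ln(i/j))\le2i$. So $v_i\ell_k(i)\le2\theta^2$, and Theorem 3 applies. ∎

### 2.4 Comparison with Diagonal Samples

Variances alone do not suffice at a fixed sample size, because a Rademacher sum has Gaussian tails only in a limited range. We therefore compare a matrix sample directly with vector samples. Fix $A_1,\dots,A_n$, write $s_{t,i}=\sigma_i(A_t)$, and define
$$
\Gamma=\max\Big\{\mathbb E\Big\|\sum_t\epsilon_tx_t\Big\|\ :\ x_t\in O(\sigma(A_t))\text{ for all }t\Big\}.
$$
For all such $x_t$,
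$$
\mathbb E\Big\|\Big(\sum_t\epsilon_{t,i}x_{t,i}\Big)_{i\le d}\Big\|\le\Gamma,
\qquad
\Big\|\Big(\sum_tx_t^2\Big)^{1/2}\Big\|\le\sqrt2\,\Gamma, \tag{5}
$$
where squares and roots are taken coordinatewise. The first inequality holds because $O(\cdot)$ is invariant under sign changes. The second follows from the first by Jensen's inequality and (F5).

Let $A_t^{(k)}$ have the singular vectors of $A_t$ and the clipped singular values $\min\{s_{t,i},s_{t,k}\}$. Note that $A_t^{(1)}=A_t$. The clipped part is controlled by the vector sample in which all the spectra are aligned.

**Theorem 5.** (Aligned spectra) *Let $Z_i=\sum_t\epsilon_{t,i}s_{t,i}$ for $i\le d$. For every $k\le d$,*
$$
\mathbb E\Big\|\sum_t\epsilon_tA_t^{(k)}\Big\|_{(k)}\le C\,\mathbb EZ^*_{\lceil k/48\rceil}.
$$

The remaining part is controlled by vector samples that spread the leading singular values over different coordinates.

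**Lemma 6.** *There is a non-increasing vector $h\in\mathbb R_+^d$ with $\|h\|\le C\Gamma$ such that, for every $k\le d$,*
$$
\mathbb E\,\sigma_{9k}\Big(\sum_t\epsilon_t\big(A_t-A_t^{(k)}\big)\Big)\le Ch_k .
$$

Both statements are proved in Appendix B. Together they bound the whole expected spectrum.

**Theorem 7.** (Expected spectrum) $\ \big\|\mathbb E\,\sigma\big(\sum_t\epsilon_tA_t\big)\big\|\le C\,\Gamma$.

*Proof.* Let $z=\mathbb EZ^*$, so that $\|z\|\le\Gamma$ by (5). For $j\le d$ and $k=\lceil j/20\rceil$ we have
$$
\mathbb E\,\sigma_j\Big(\sum_t\epsilon_tA_t\Big)\le C\big(h_k+z_{\lceil k/48\rceil}\big).
$$
For $j<10$ this follows from Theorem 5 with $k=1$. For $j\ge10$ we have $10k\le j$, and it follows from Theorem 5, Lemma 6 and (F2). Now apply (1). ∎

### 2.5 Putting it all together

**Theorem 8.** (Matrices versus vectors) *There is an absolute constant $C$ such that for all $d_1,d_2,n$ and all symmetric $\mathcal W,\mathcal X\subset\mathbb R^d$,*
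$$
\mathcal R_n(\mathcal W,\mathcal X)\le\mathcal R_n(\mathcal W^\sigma,\mathcal X^\sigma)\le C\,\mathcal R_n(\mathcal W,\mathcal X).
$$

*Proof.* Diagonal samples give the first inequality. For the second, we may assume that $\mathcal X$ is convex. Passing to the convex hull preserves the vector complexity and can only increase the matrix complexity.

Let $\rho_m=m\,\mathcal R_m(\mathcal W,\mathcal X)$, with $\rho_0=0$. This sequence is non-decreasing. Repeating each instance $r$ times and using (F5) gives
$$
\rho_{rm}\ge\mathbb E|\epsilon_1+\dots+\epsilon_r|\;\rho_m\ge\sqrt{r/2}\;\rho_m . \tag{6}
$$
Taking $r=\lfloor n/m\rfloor$ shows that $\rho_m\le2\sqrt{m/n}\,\rho_n$ for $m\le n$.

Define $\Gamma_g=\sup_{x_t\in\mathcal X}\mathbb E_\epsilon\|\sum_t\epsilon_t|g_t|x_t\|$, and let $m(y)$ count the $t$ with $|g_t|>y$. Writing $|g_t|=\int_0^\infty\mathbf 1[|g_t|>y]\,dy$, we get
$$
\mathbb E\Gamma_g\le\int_0^\infty\mathbb E\rho_{m(y)}\,dy\le2\rho_n\int_0^\infty\sqrt{\mathbb P(|g_1|>y)}\,dy\le2\sqrt\pi\,\rho_n . \tag{7}
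$$

Now fix $A_t\in\mathcal X^\sigma$ and let $F(g)=\sigma(\sum_tg_tA_t)$. Apply Theorem 7 to the matrices $|g_t|A_t$, conditionally on $(|g_t|)_t$. Averaging gives $\|\mathbb EF(g)\|\le C\,\mathbb E\Gamma_g$.

By (F3), $F$ is Lipschitz and $\partial_tF(g)\in O(\sigma(A_t))\subset\mathcal X$ almost everywhere. The Maurey–Pisier inequality (F7) then gives
$$
\mathbb E\|F(g)-\mathbb EF(g)\|\le\frac\pi2\,\mathbb E\Big\|\sum_tg'_t\,\partial_tF(g)\Big\|\le\frac\pi2\,\mathbb E\Gamma_{g'} .
$$
Hence $\mathbb E\|F(g)\|\le C\rho_n$ by (7). Finally, by (F1) and (F5),
$$
\mathbb E\sup_{W\in\mathcal W^\sigma}\sum_t\epsilon_t\langle W,A_t\rangle=\mathbb E\Big\|\sigma\Big(\sum_t\epsilon_tA_t\Big)\Big\|\le\sqrt{\pi/2}\;\mathbb E\|F(g)\|\le C\rho_n.\qquad∎
$$

The constant cannot be $1$. For $d_1=1$, $d_2\ge n$ and $\mathcal W=\mathcal X=[-1,1]$, the ratio of the two complexities tends to $\sqrt{\pi/2}$.

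## 3 Minimax Excess Risk

Theorem 8 also compares the best achievable learning rates. Let $B=\sup\{\langle w,x\rangle:w\in\mathcal W,x\in\mathcal X\}$. By (F1), lifting does not change $B$. Consider the absolute loss $|\langle w,x\rangle-y|$ with $y\in[-B,B]$. Let $\mathcal E_n(\mathcal W,\mathcal X)$ be the minimax expected excess risk, over algorithms that return an element of $\mathcal W$ from $n$ i.i.d. examples and over distributions on $\mathcal X\times[-B,B]$.

**Corollary 9.** (Generalization) *For all symmetric $\mathcal W,\mathcal X$ and all $n$,*
$$
C^{-1}\mathcal E_n(\mathcal W,\mathcal X)\le\mathcal E_n(\mathcal W^\sigma,\mathcal X^\sigma)\le C\,\mathcal E_n(\mathcal W,\mathcal X).
$$
*Moreover, for every $1$-Lipschitz loss, empirical risk minimization over $\mathcal W^\sigma$ has expected excess risk at most $C\,\mathcal E_n(\mathcal W,\mathcal X)$.*

*Proof.* By symmetrization and contraction, empirical risk minimization has expected excess risk at most $C\mathcal R_n$ (Bartlett and Mendelson, 2002). By Theorem 8, it remains to show that $\mathcal E_n\ge\mathcal R_n/6$ in both settings. The argument is standard.

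Take $x_1,\dots,x_{3n}$ attaining $\rho_{3n}$, and let the distribution be uniform on the pairs $(x_i,B\epsilon_i)$. The loss on the $i$th pair is $B-\epsilon_i\langle w,x_i\rangle$. The sample reveals at most $n$ signs, and the output $\hat w$ is independent of the others. So $\mathbb E\sum_i\epsilon_i\langle\hat w,x_i\rangle\le\rho_n$. The best predictor achieves $\rho_{3n}\ge\frac32\rho_n$, by (6). The expected excess risk is therefore at least $\rho_n/(6n)$. ∎

Thus, when prior knowledge concerns only the spectra of the predictor and of the instances, candidate constraints can be compared on the vector problem.

## 4 Trace Norm Regularization

Let $\mathcal W_1$ be the unit $\ell_1$ ball, so that $\mathcal W_1^\sigma$ is the trace norm ball. Its Rademacher complexity on a sample is $\frac1n\mathbb E\|\sum_t\epsilon_tA_t\|_{S(\infty)}$. Table 1 lists bounds on this expectation. The last column evaluates them on diagonal instances whose $i$th entry is $\pm(1+\ln i)^{-1/2}$.

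| method | bound | example |
|---|---|---|
| Schatten regularizer (Kakade et al., 2009) | $\max_t\sigma_1(A_t)\sqrt{n\ln d}$ | $\sqrt{n\ln d}$ |
| intrinsic dimension | $\sqrt{v_1(1+\ln r)}$, where $r=\operatorname{Tr}V_L/v_1$ | $\sqrt{n\ln d}$ |
| Khintchine inequality, best exponent | $\inf_{p\ge2}\sqrt p\,(\operatorname{Tr}V_L^{p/2}+\operatorname{Tr}V_R^{p/2})^{1/p}$ | $\sqrt{n\ln d/\ln\ln d}$ |
| Theorem 3 | $\max_i\sqrt{v_i(1+\ln i)}$ | $\sqrt n$ |

*Table 1: Bounds for the trace norm class, up to absolute constants.*

Up to a constant, the last row is never worse than the others. For the first row, use $v_1\le n\max_t\sigma_1(A_t)^2$. For the second, use $v_i\le v_1\min\{1,r/i\}$. For the third, use $iv_i^{p/2}\le\operatorname{Tr}V_L^{p/2}+\operatorname{Tr}V_R^{p/2}$ and $(1+\ln i)\,i^{-2/p}\le p/2$.

We can now determine the rate under any assumption of spectral decay. For $s_1\ge\dots\ge s_d\ge0$, let $\mathcal X_s=\{x:x_i^*\le s_i\text{ for all }i\}$.

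**Corollary 10.** *Up to absolute constants, $\mathcal R_n(\mathcal W_1^\sigma,\mathcal X_s^\sigma)$ equals*
$$
\theta=\max_{i\le d}\ s_i\sqrt{\frac{\min\{n,\,1+\ln i\}}n}.
$$

*Proof.* Split each instance according to whether the singular value index satisfies $1+\ln i\le n$. The first parts contribute at most $C\theta$, by Corollary 4 with $k=1$. Each second part has spectral norm at most $\theta$, so these parts contribute at most $\theta$.

For the lower bound, use diagonal instances with independent entries $\pm s_i$ in the first $i$ positions. It is standard that $\mathbb E\max_{j\le i}|\sum_t\epsilon_{t,j}|\ge C^{-1}\sqrt{n\min\{n,1+\ln i\}}$. ∎

So the rate $O(1/\sqrt n)$ holds uniformly in $d$ and $n$ exactly when $s_i=O(1/\sqrt{1+\ln i})$. At this threshold, the bound (3) cannot be tight.

**Theorem 11.** (One regularizer is not enough) *Let $d_1=d_2=2^J$ and $s_i=(1+\ln i)^{-1/2}$. Then $\mathcal R_n(\mathcal W_1^\sigma,\mathcal X_s^\sigma)\le C/\sqrt n$. However, every function $f$ and every norm satisfying the hypotheses of (3) for this problem have*
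$$
X\sqrt{2f_{\max}/\beta}\ge\sqrt{\ln(1+J/2)} .
$$

*Proof.* The first claim follows from Corollary 10. For the second, we use the fact that (2) also holds for adaptively chosen instances.

For $j=J,\dots,1$, maintain an active set of $2^j$ coordinates. Let $A_j\in\mathcal X_s^\sigma$ be diagonal, equal to $s_{2^j}$ on half of the active set, $-s_{2^j}$ on the other half, and zero elsewhere. Draw $\epsilon_j$ and keep the half on which $\epsilon_jA_j$ is positive.

Let $i$ be the surviving coordinate and put $\Sigma=\sum_{j=1}^Js_{2^j}^2$. Apply (2) with $G_j=\eta s_{2^j}\epsilon_jA_j$, in the order drawn, and with $W=e_ie_i^\top$. The first sum on the right has mean zero, so
$$
\eta\Sigma\le f_{\max}+\frac{\eta^2X^2\Sigma}{2\beta}\qquad\text{for all }\eta>0 .
$$
Optimizing over $\eta$ gives $2X^2f_{\max}/\beta\ge\Sigma\ge\sum_{j=1}^J\frac1{1+j}\ge\ln(1+J/2)$. ∎

The proof of Theorem 3 avoids this obstruction because its choice of strips and its decoupling step both use a sample that is fixed before the signs are drawn.

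## 5 Learning with Symmetric Matrices

In principal component analysis and in learning density matrices, the constraints concern eigenvalues and are not invariant under sign changes. For a permutation-invariant set $\mathcal X\subset\mathbb R^d$, let $\mathcal X^\lambda$ be the set of symmetric $d\times d$ matrices whose eigenvalue vector lies in $\mathcal X$.

**Theorem 12.** (Eigenvalue constraints) *For all nonempty compact permutation-invariant $\mathcal W,\mathcal X\subset\mathbb R^d$ and all $n$,*
$$
\mathcal R_n(\mathcal W,\mathcal X)\le\mathcal R_n(\mathcal W^\lambda,\mathcal X^\lambda)\le C\,\mathcal R_n(\mathcal W,\mathcal X).
$$

The proof, given in Appendix B.3, removes the trace and reduces to Theorem 8.

## A Matrix Analysis and Probability

Facts (F1)–(F4) can be found in Bhatia (1997) and Marshall et al. (2011).

**(F1)** (von Neumann, Fan) For symmetric $\mathcal W$, we have $\sup_{W\in\mathcal W^\sigma}\langle W,A\rangle=\|\sigma(A)\|$. For permutation-invariant $\mathcal W$ and a symmetric matrix $A$, we have $\sup_{W\in\mathcal W^\lambda}\langle W,A\rangle=\sup_{w\in\mathcal W}\langle w,\lambda(A)\rangle$.

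**(F2)** (Weyl) $\sigma_{i+j-1}(A+B)\le\sigma_i(A)+\sigma_j(B)$. In particular, $\sigma_{i+r}(A+B)\le\sigma_i(A)$ if $B$ has rank at most $r$.

**(F3)** (Mirsky) $\sigma(A)-\sigma(B)\in O(\sigma(A-B))$. Also, $x\in O(s)$ if and only if $\sum_{i\le k}x_i^*\le\sum_{i\le k}s_i^*$ for all $k$.

**(F4)** (Birkhoff–von Neumann) A nonnegative square matrix with row and column sums at most $1$ is a convex combination of $0/1$ matrices with the same property.

**(F5)** Let $\xi_t$ be i.i.d. symmetric variables and $N$ a seminorm. By Jensen's inequality, $\mathbb E|\xi_1|\cdot\mathbb EN(\sum_t\epsilon_tx_t)\le\mathbb EN(\sum_t\xi_tx_t)$. Khintchine's inequality states that $\mathbb E|\sum_t\epsilon_t\alpha_t|\ge\|\alpha\|_2/\sqrt2$.

**(F6)** (Paley–Zygmund) If $q\ge0$, then $\mathbb P(q\ge\mathbb Eq/2)\ge(\mathbb Eq)^2/(4\,\mathbb Eq^2)$.

**(F7)** (Maurey–Pisier; see Pisier, 1986) For a Lipschitz map $F:\mathbb R^n\to\mathbb R^d$ and a seminorm $N$,
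$$
\mathbb EN\big(F(g)-\mathbb EF(g)\big)\le\frac\pi2\,\mathbb EN\Big(\sum_tg_t'\,\partial_tF(g)\Big).
$$

## B Technical Proofs

We fix singular value decompositions $A_t=\sum_{r\le d}s_{t,r}\,u_{t,r}u_{t,r}'^\top$.

### B.1 Proof of Theorem 5

We start with a form of the tail estimate of Montgomery-Smith (1990).

**Lemma 13.** *Let $\alpha_t\ge0$ and let $p\ge1$ be an integer. If $\sum_t\min\{\alpha_t,\alpha_t^2\}\ge4p$, then $\mathbb P(|\sum_t\epsilon_t\alpha_t|\ge p)\ge24^{-p}$.*

*Proof.* Suppose first that the terms with $\alpha_t\ge1$ sum to at least $p$. Then some set of at most $p$ of them already does, and its signs are all positive with probability at least $2^{-p}$.

Otherwise, the squares of the terms with $\alpha_t<1$ sum to at least $3p$. Greedily form $p$ disjoint groups, each with sum of squares in $[2,3)$. The signed sum $S$ of a group satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$. By (F6) and symmetry, $\mathbb P(S\ge1)\ge1/24$.

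In both cases, the selected terms contribute at least $p$ with probability at least $24^{-p}$. Independently, the other terms have a nonnegative sum with probability at least $1/2$. Counting both tails finishes the proof. ∎

**Step 1: a consequence of the vector bound.** Take any $\theta>100\,\mathbb EZ^*_{\lceil k/48\rceil}$ and rescale so that $\theta=1$. It suffices to bound $\mathbb E\|\sum_t\epsilon_tA_t^{(k)}\|_{(k)}$ by an absolute constant. Put $i_a=k\cdot24^{2^a-1}$ for $a\ge0$, so that $i_0=k$. We claim that
$$
\sum_t\min\{s_{t,i_a},\,2^as_{t,i_a}^2\}\le4\qquad\text{for all }a\ge0. \tag{8}
$$
Suppose that (8) fails for some $a$. Then $i_a\le d$. For each $i\le i_a$, Lemma 13 with $p=2^a$ and $\alpha_t=2^as_{t,i}$ gives $\mathbb P(|Z_i|\ge1)\ge24^{-2^a}$.

The number $q$ of indices with $|Z_i|\ge1$ therefore has mean $\mu\ge k/24$. By independence, $\mathbb Eq^2\le\mu^2+\mu\le25\mu^2$. By (F6), $q\ge k/48$ with probability at least $1/100$. This contradicts $\mathbb EZ^*_{\lceil k/48\rceil}<1/100$.

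**Step 2: layers.** Write
$$
A_t^{(k)}=\int_0^{s_{t,k}}U_t(y)\,dy,\qquad U_t(y)=\sum_{r:\,s_{t,r}>y}u_{t,r}u_{t,r}'^\top .
$$
Call a pair $(t,y)$ with $0<y<s_{t,k}$ a *layer*. We attach two integers $b,c\ge0$ to it. The first is defined by $i_b\le\operatorname{rank}U_t(y)<i_{b+1}$. The second is the least $c\ge 0$ with $y>2^{-c}$. For every $a\ge0$,
$$
b\ge a\iff y<s_{t,i_a},\qquad\qquad c\le a\iff y>2^{-a}.
$$
By (8), the layers with $c\le a\le b$ have total length
$$
\sum_t(s_{t,i_a}-2^{-a})_+\le4. \tag{9}
$$

Call a layer *wide* if $c\le b$, and *narrow* otherwise. Let $E_a$ be the span of the column spaces of all wide layers with $b\le a$. Define $E'_a$ in the same way from row spaces, and put $E_{-1}=E'_{-1}=\{0\}$.

A wide layer has $s_{t,i_b}>2^{-b}$. By (8), this holds for at most $4\cdot2^b$ values of $t$. For a fixed $t$, the column spaces of the layers are nested, as are the row spaces. Therefore
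$$
\dim E_a+\dim E_a'\le2\sum_{b\le a}4\cdot2^b\,i_{b+1}\le2^{a+4}\,i_{a+1}\le i_{a+2}. \tag{10}
$$

**Step 3: the bounded part.** Let $P_a$ project onto $E_a\ominus E_{a-1}$, and $Q_a$ onto $E_a'\ominus E'_{a-1}$. Write $P_{[c,b]}=\sum_{a=c}^bP_a$ and $P_{<c}=\sum_{a<c}P_a$, and likewise for $Q$. Define
$$
B_t=\int_{\{y:\ (t,y)\text{ wide}\}}P_{[c,b]}\,U_t(y)\,Q_{[c,b]}\,dy .
$$
For unit vectors $x,x'$ and any signs,
$$
\Big|x^\top\Big(\sum_t\epsilon_tB_t\Big)x'\Big|\le\sum_t\int_{\text{wide}}\ \sum_{a=c}^b\frac{\|P_ax\|_2^2+\|Q_ax'\|_2^2}2\,dy\le4 .
$$
The last step exchanges the sums and uses (9) for each $a$. So $\|\sum_t\epsilon_tB_t\|_{(k)}\le4$ for all signs.

**Step 4: the remainder.** Let
$$
N_t=A_t^{(k)}-B_t=\int_0^{s_{t,k}}\tilde U_t(y)\,dy .
$$
For a narrow layer, $\tilde U=U$. For a wide layer, the column and row spaces of $U$ lie in $E_b$ and $E'_b$, so
$$
\tilde U=U-(I-P_{<c})\,U\,(I-Q_{<c})=P_{<c}\,U+(I-P_{<c})\,U\,Q_{<c}.
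$$
In both cases $\|\tilde U\|_{S(\infty)}\le2$.

By (8) with $a=0$, every $s_{t,k}$ is at most $4$, and hence $\sum_ts_{t,k}^2\le16$. Thus $\sum_t\sigma_i(N_t)^2\le64$ for all $i$.

Now fix $t$ and $a\ge1$, and divide the layers of $A_t^{(k)}$ into three groups.

- *Narrow layers with $b<a$.* Their integral has rank less than $i_a$.
- *Wide layers with $c<a$.* Their integral is a matrix with column space in $E_{a-2}$ plus a matrix with row space in $E'_{a-2}$. By (10), it has rank at most $i_a$.
- *All other layers.* These have $b\ge a$ and $c\ge a$, so $y\le\min\{s_{t,i_a},2^{1-a}\}$. Their integral has spectral norm at most $4\min\{s_{t,i_a},2^{-a}\}$.

By (F2) and (8), for every $i\ge2i_a$,
$$
\sum_t\sigma_i(N_t)^2\le16\sum_t\min\{s_{t,i_a},2^{-a}\}^2\le64\cdot2^{-a}.
$$
For every $a\ge0$, we have $\ell_k(i)\le7\cdot2^a$ whenever $i<2i_{a+1}$. It follows that $\sum_t\sigma_i(N_t)^2\le448/\ell_k(i)$ for all $i$. Corollary 4 gives $\mathbb E\|\sum_t\epsilon_tN_t\|_{(k)}\le C$. Together with Step 3, this proves the theorem. ∎

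### B.2 Proof of Lemma 6

**Step 1: the vector $h$.** For $0\le k\le d$, put
$$
L_k=\sum_t\sum_{r\le k}s_{t,r}^2\,u_{t,r}u_{t,r}^\top,\qquad\psi(x)=\frac{x^2}{(1+x)^2}.
$$
For $\theta\in2^{\mathbb Z}$, let $\kappa(\theta)$ be the largest $k\in\{0,\dots,d\}$ with $\operatorname{Tr}\psi(L_k/\theta^2)\ge k$. The function $\kappa$ is non-increasing and vanishes for large $\theta$.

Let $h^L_k$ be the largest $\theta\in2^{\mathbb Z}$ with $\kappa(\theta)\ge k$, or $0$ if there is none. Then
$$
\operatorname{Tr}\psi(L_k/\theta^2)<k\qquad\text{for every real }\theta>2h_k^L. \tag{11}
$$
Define $h^R$ in the same way from the right singular vectors, and put $h=h^L+h^R$. This vector is non-increasing.

**Step 2: the matrix bound.** Fix $k$ and $\theta>2h_k$. Let $H_t=A_t-A_t^{(k)}$ and $Y=\sum_t\epsilon_tH_t$. The singular values of $H_t$ are $(s_{t,r}-s_{t,k})_+$, so $\sum_tH_tH_t^\top\preceq L_k$.

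We have $\psi(x)\ge\frac14\min\{1,x^2\}$. By (11), fewer than $4k$ eigenvalues of $L_k$ exceed $\theta^2$, and the squares of the other eigenvalues sum to at most $4k\theta^4$. Let $P$ project onto the eigenvectors of these other eigenvalues, and define $Q$ in the same way on the right.

Lemma 1 with $p=4$ gives $\mathbb E\|\sum_tg_tPH_tQ\|_{S(4)}^4\le36k\theta^4$. The matrix $Y-PYQ$ has rank at most $8k$. So (F2) and (F5) give
$$
\mathbb E\sigma_{9k}(Y)\le\mathbb E\sigma_k(PYQ)\le k^{-1/4}\,\mathbb E\|PYQ\|_{S(4)}\le C\theta .
$$
Letting $\theta\downarrow2h_k$ proves the displayed inequality of the lemma. It remains to show $\|h^L\|\le C\Gamma$, since $h^R$ is treated identically.

**Step 3: sharing singular values among levels.** From now on, $\theta$ ranges over $2^{\mathbb Z}$. Let
$$
T_\theta=L_{\kappa(\theta)}/\theta^2,\qquad K_\theta=\tfrac34\,T_\theta(I+T_\theta)^{-2}.
$$
We have $T_{\theta/2}\succeq4T_\theta$. The function $\phi(x)=x/(1+x)$ is operator monotone, so
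$$
\phi(T_{\theta/2})-\phi(T_\theta)\succeq\phi(4T_\theta)-\phi(T_\theta)\succeq K_\theta .
$$
Telescoping gives $\sum_\theta K_\theta\preceq I$.

Put $f^\theta_{t,r}=u_{t,r}^\top K_\theta u_{t,r}$ if $r\le\kappa(\theta)$, and $f^\theta_{t,r}=0$ otherwise. Then
$$
\sum_\theta f^\theta_{t,r}\le1,\qquad
\sum_{t,r}f^\theta_{t,r}s_{t,r}^2=\tfrac34\theta^2\operatorname{Tr}\psi(T_\theta)\ge\tfrac34\theta^2\kappa(\theta),\qquad
f^\theta_{t,r}s_{t,r}^2\le\theta^2. \tag{12}
$$
The last inequality holds because $s_{t,r}^2u_{t,r}u_{t,r}^\top\preceq\theta^2T_\theta$ for $r\le\kappa(\theta)$, and $K_\theta^{1/2}T_\theta K_\theta^{1/2}\preceq I$.

For $i,r\le d$, define
$$
\pi^t_{i,r}=\sum_{\theta:\ \kappa(\theta)/2<i\le\kappa(\theta)}\frac{f^\theta_{t,r}}{2\kappa(\theta)} .
$$
The sum over $i$ is at most $1/2$. For fixed $i$, only indices $r<2i$ contribute, and each contributes at most $1/(2i)$. So the sum over $r$ is at most $1$.

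By (F4), there are independent random partial permutation matrices $\Pi_t$ with means $\pi^t$. Set $x_t=\Pi_t\sigma(A_t)\in O(\sigma(A_t))$ and $y=\mathbb E(\sum_tx_t^2)^{1/2}$. By (5), $\|y\|\le\sqrt2\,\Gamma$.

We need one more vector sample. Let $m\in\mathbb R^d$ list the $d$ largest of all the numbers $s_{t,r}$, in non-increasing order. Giving each of them its own coordinate writes $m$ as $(\sum_t\tilde x_t^2)^{1/2}$, with disjointly supported $\tilde x_t\in O(\sigma(A_t))$. So $\|m\|\le\sqrt2\,\Gamma$ as well.

**Step 4: the vector bound.** We claim that
$$
h_k^L\le m_{\lceil k/4\rceil}+5\,y^*_{\lceil k/2\rceil}. \tag{13}
$$
Assume $\theta=h^L_k>0$, and write $\kappa=\kappa(\theta)\ge k$. If more than $\kappa/4$ of the numbers $s_{t,r}$ exceed $\theta$, then $m_{\lceil k/4\rceil}>\theta$ and (13) holds. Otherwise, (12) gives
$$
\sum_{t,r:\ s_{t,r}\le\theta}f^\theta_{t,r}s_{t,r}^2\ge\theta^2\kappa/2 .
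$$
Fix $i$ with $\kappa/2<i\le\kappa$, and let $q=\sum_tx_{t,i}^2\,\mathbf 1[x_{t,i}\le\theta]$. This is a sum of independent variables in $[0,\theta^2]$, and its mean satisfies $\mu\ge\theta^2/4$. Hence $\mathbb Eq^2\le\mu^2+\theta^2\mu\le5\mu^2$. By Hölder's inequality,
$$
y_i\ge\mathbb E\sqrt q\ge\frac{\mu^{3/2}}{(\mathbb Eq^2)^{1/2}}\ge\frac\theta5 .
$$
There are $\lceil\kappa/2\rceil\ge\lceil k/2\rceil$ such indices $i$, which proves (13). By (1), $\|h^L\|\le4\|m\|+10\|y\|\le C\Gamma$. ∎

### B.3 Proof of Theorem 12

Diagonal samples give the first inequality. The case $d=1$ is trivial, so let $d\ge2$. Define the permutation-invariant seminorm
$$
N(x)=\tfrac12\Big(\sup_{w\in\mathcal W}\langle w,x\rangle+\sup_{w\in\mathcal W}\langle w,-x\rangle\Big).
$$
By (F1) and the symmetry of the signs, we must bound $\mathbb EN(\lambda(\sum_t\epsilon_tA_t))$ by a multiple of $\rho=\sup_{x_t\in\mathcal X}\mathbb EN(\sum_t\epsilon_tx_t)$. By (F1), $N\circ\lambda$ is a seminorm. We may replace $\mathcal X$ by the convex hull of $\mathcal X\cup-\mathcal X$ without changing $\rho$.

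Write $A_t=\alpha_tI+A_t^0$ with $\operatorname{Tr}A_t^0=0$. Averaging over permutations shows that $\alpha_t\mathbf 1\in\mathcal X$. So the scalar parts contribute at most $\rho$, and $\lambda(A_t^0)\in2\mathcal X$. We may therefore assume that every $A_t$ has trace zero.

Let $d'=\lfloor d/2\rfloor$. For $u\in\mathbb R^{d'}$, put $Ju=(u_1,\dots,u_{d'},0,-u_{d'},\dots,-u_1)$, omitting the zero if $d$ is even. The set $\mathcal X'=\{u:Ju\in\mathcal X\}$ is symmetric and convex. The seminorm $N'=N\circ J$ is invariant under signed permutations. Moreover, $\sup_{u_t\in\mathcal X'}\mathbb EN'(\sum_t\epsilon_tu_t)\le\rho$.

Let $x$ be non-increasing with sum zero, and let $\hat x=(x_1^*,\dots,x^*_{d'})$. We claim that
$$
N(x)\le2N'(\hat x),\qquad\text{and}\qquad x\in\mathcal X\ \Rightarrow\ \hat x\in4\mathcal X'. \tag{14}
$$
Put $u_i=x_i-x_{d+1-i}$, so that $Ju$ is $x$ minus its reversal. Then $Ju$ majorizes $x$, and $0\le u\le2\hat x$. This gives the first claim.

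For the second claim, note that $u\in2\mathcal X'$. Let $S_j$ and $S_j'$ be the sums of the $j$ largest entries of $x$ and of $-x$. Both sequences are concave in $j$ and vanish at $0$ and $d$. Hence $S_j\le2S_k$ and $S'_j\le2S'_k$ for $j\le k\le d'$. So, for some $j\le k$,
$$
\sum_{i\le k}x_i^*=S_j+S'_{k-j}\le2(S_k+S_k')=2\sum_{i\le k}u_i .
$$
By (F3), $\hat x\in O(2u)\subset4\mathcal X'$, which proves (14).

Finally, partition each $A_t$ in the same way into at most nine blocks of size at most $d'\times d'$, and pad each block with zeros to size $d'\times d'$. Passing to a submatrix does not increase any singular value. By (14), every block therefore lies in $(4\mathcal X')^\sigma$. The map $A\mapsto N'(\sigma_1(A),\dots,\sigma_{d'}(A))$ is a seminorm. The first part of (14), the triangle inequality, and Theorem 8 applied to each block give
$$
\mathbb EN\Big(\lambda\Big(\sum_t\epsilon_tA_t\Big)\Big)\le2\cdot9\cdot4\cdot C\rho .\qquad∎
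$$
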